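# Bandits with Abstention under Expert Advice: Optimal Regret via the Bose–Einstein Entropy

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider a bandit learner that receives advice from $E$ confidence-rated experts and may either play one of $K$ actions or abstain for zero reward. Pasteris et al. (2024) compete with every nonnegative combination of experts that forms a valid policy, with regret governed by an unnormalized relative entropy. We give an algorithm, *Bose–Einstein bandits with abstentions* (BBA), that replaces this quantity by a pointwise smaller divergence in the same time per trial. It also competes with combinations that are not valid, and it tolerates adaptive adversaries.

For combinations of total weight at most $M$, with $K,M\le E$, the regret over $T$ trials is of order $\sqrt{T\ln\binom{E+MK}{E}}$. We prove that this rate, capped at $T$, is minimax optimal up to a universal constant. The gain over the earlier bound can be as large as $\sqrt{K/\ln K}$. We also prove a high-probability bound that holds for all valid combinations at once. In adversarial contextual bandits, our results allow the comparator to be built from overlapping sets.

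## 1 Introduction

In prediction with expert advice under bandit feedback, a learner repeatedly reads the recommendations of $E$ experts, picks an action, and sees the reward of that action only. Suppose that, besides $K$ ordinary actions, there is an abstention action whose reward is always zero. An expert that mostly abstains then leaves room for other experts, so a good policy may be a *sum* of many experts rather than an average.

Pasteris et al. (2024) showed how to compete with such sums. Call a weight vector $\boldsymbol u\in\mathbb R_+^E$ *valid* if the weighted recommendations have total probability at most one on every trial. Their main theorem states that, against an oblivious adversary, their algorithm CBA has expected regret at most

$$
\frac{\Delta(\boldsymbol u,\boldsymbol w_1)}{\eta}+\eta(12K+2)T \tag{1}
$$

with respect to every valid $\boldsymbol u$. Here $\Delta$ is the unnormalized relative entropy, $\boldsymbol w_1$ is the initial weight vector, and $\eta\in(0,1)$.

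We show that $\Delta$ overstates the difficulty of this problem. For $K\le E$, our algorithm BBA achieves

$$
\frac{\Delta(\boldsymbol u,\boldsymbol w_1)-\Delta(\boldsymbol u+\mathbf 1/K,\ \boldsymbol w_1+\mathbf 1/K)}{\eta}+\eta(5K+1)T .
$$

The subtracted term can cancel almost all of the first one. For a sum of at most $M$ experts, with $K,M\le E$, the tuned bounds have the following orders.

| Regime | CBA | BBA, and our lower bound |
|---|---|---|
| $E\ge MK$ | $\sqrt{TMK\ln(eE/M)}$ | $\sqrt{TMK\ln(eE/(MK))}$ |
| $E\le MK$ | $\sqrt{TMK\ln(eE/M)}$ | $\sqrt{TE\ln(eMK/E)}$ |

In the second regime the dependence on $K$ drops from polynomial to logarithmic. The remaining logarithm has no counterpart when competing with a single expert, and we prove that it is necessary by a construction with nested groups of experts. This lower bound uses an oblivious adversary. In the first regime our lower bound uses an adaptive one.

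We also remove the validity requirement. Bound (1) says nothing about $\boldsymbol u$ if its total probability exceeds one on even a single trial. Our bound holds for every $\boldsymbol u\in\mathbb R_+^E$ and simply charges the comparator for the excess. In contextual bandits this lets the comparator cover a region by overlapping sets, where CBA needs disjoint sets or reduced weights.

### 1.1 Additional related work

Auer et al. (2002) introduced Exp4, whose regret against the best single expert is $\mathcal O(\sqrt{KT\ln E})$. Kale (2014) improved this to $\mathcal O(\sqrt{KT\ln(eE/K)})$ for $K\le E$; see Cesa-Bianchi et al. (2024) for a proof through the Tsallis entropy. Ito (2024) proved a matching lower bound for a restricted class of learners. Chase, Ito and Mehalel (2025) extended it to all learners by using an adaptive adversary. The case $M=1$ of our rate is this known rate, and our Lemma B.1 adapts their construction. For general $M$, Pasteris et al. (2024) give an $\Omega(\sqrt{MKT})$ lower bound on instances with at least $MK$ experts.

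Specialists and confidence-rated experts go back to Freund et al. (1997) and Blum and Mansour (2007). Nguyen and Mehta (2024) give bandit bounds for them, including high-probability bounds. They compare the learner with one expert on the trials where it is awake, so their bounds do not control the reward on trials where the comparator abstains.

The Bose–Einstein entropy is classical in statistical physics. As a regularizer it behaves like the Shannon entropy on small weights and like the log-barrier (Foster et al., 2016) on large ones. Bubeck, Cohen and Li (2018) combine these two regularizers by adding their Hessians, whereas here the *inverse* Hessians are added. Replacing a constraint by a penalty is a known device in online learning (Cutkosky and Orabona, 2018). Our high-probability bound uses implicit exploration (Kocák et al., 2014; Neu, 2015) and a PAC-Bayesian change of measure for martingales (Seldin et al., 2012).

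## 2 Problem formulation and notation

The action set is $[K]\cup\{\square\}$, where $\square$ denotes abstention. A *stochastic action* is an element of

$$
\mathcal A:=\{\boldsymbol s\in[0,1]^K \mid \|\boldsymbol s\|_1\le1\}.
$$

A draw from $\boldsymbol s$ equals $a\in[K]$ with probability $s_a$, and equals $\square$ with the remaining probability. Trial $t\in[T]$ proceeds as follows.

1. The adversary chooses advice $\boldsymbol e^1_t,\dots,\boldsymbol e^E_t\in\mathcal A$ and rewards $\boldsymbol r_t\in[-1,1]^K$. It reveals the advice.
2. The learner chooses $a_t\in[K]\cup\{\square\}$.
3. The learner receives and observes $r_{t,a_t}$, where $r_{t,\square}:=0$.

The adversary may be randomized and may use $a_1,\dots,a_{t-1}$. It is *oblivious* if it ignores these actions. We write $\mathbb E_t$ for expectation conditional on everything up to and including step 1 of trial $t$.

The *confidence* of expert $i$ is $c_{t,i}:=\|\boldsymbol e^i_t\|_1$. A *specialist* is an expert that on each trial either recommends one action with confidence one (it is *awake*) or has confidence zero. We put

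$$
\kappa:=\min\{K,E\},\qquad \ell_{t,a}:=1-r_{t,a}\in[0,2]\quad(a\in[K]).
$$

We write $[\![\cdot]\!]$ for the indicator and $x_+:=\max\{x,0\}$.

The unnormalized relative entropy is $\Delta(\boldsymbol u,\boldsymbol w):=\sum_i\big(u_i\ln(u_i/w_i)-u_i+w_i\big)$, with the usual conventions at zero. For $\alpha>0$ we define the *Bose–Einstein divergence*

$$
\begin{aligned}
\Delta_\alpha(\boldsymbol u,\boldsymbol w)&:=\Delta(\boldsymbol u,\boldsymbol w)-\Delta(\boldsymbol u+\mathbf 1/\alpha,\ \boldsymbol w+\mathbf 1/\alpha)\\
&=\sum_{i\in[E]}\left(u_i\ln\frac{u_i}{w_i}-\Big(u_i+\frac1\alpha\Big)\ln\frac{1+\alpha u_i}{1+\alpha w_i}\right),
\end{aligned}\tag{2}
$$

and we set $\Delta_0:=\Delta$. This is the Bregman divergence of a separable function whose second derivative in each coordinate is $1/(x+\alpha x^2)>0$. Hence

$$
0\le\Delta_\alpha\le\Delta .
$$

## 3 Main result

For $\boldsymbol u\in\mathbb R_+^E$ let $\boldsymbol\pi_t(\boldsymbol u):=\sum_i u_i\boldsymbol e^i_t$, so that $\|\boldsymbol\pi_t(\boldsymbol u)\|_1=\boldsymbol u\cdot\boldsymbol c_t$. The set of valid weight vectors and the cumulative reward of $\boldsymbol u$ are

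$$
\mathcal V:=\{\boldsymbol u\in\mathbb R_+^E\mid \boldsymbol u\cdot\boldsymbol c_t\le1\text{ for all }t\in[T]\},\qquad
\rho(\boldsymbol u):=\sum_{t\in[T]}\boldsymbol r_t\cdot\boldsymbol\pi_t(\boldsymbol u).
$$

To handle arbitrary weight vectors we use the *penalized reward*

$$
\bar\rho(\boldsymbol u):=\rho(\boldsymbol u)-\sum_{t\in[T]}(\boldsymbol u\cdot\boldsymbol c_t-1)_+
=\sum_{t\in[T]}\big(\min\{1,\boldsymbol u\cdot\boldsymbol c_t\}-\boldsymbol\pi_t(\boldsymbol u)\cdot\boldsymbol\ell_t\big). \tag{3}
$$

It equals $\rho$ on $\mathcal V$ and never exceeds $T$. The following theorem is proved in Appendix A.

**Theorem 3.1.** *Run BBA with $\boldsymbol w_1\in(0,\infty)^E$, $\alpha\ge0$, $0<\eta\le 1/(2+2\alpha)$ and $\gamma=0$. For every adversary and every $\boldsymbol u\in\mathbb R_+^E$,*

$$
\sum_{t\in[T]}\mathbb E[r_{t,a_t}]\ \ge\ \mathbb E[\bar\rho(\boldsymbol u)]-\frac{\Delta_\alpha(\boldsymbol u,\boldsymbol w_1)}{\eta}-\eta(2\kappa+3\alpha+1)T .
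$$

*Each trial takes time $\mathcal O(KE)$.*

With $\alpha=\kappa$, both terms of (1) are improved for every $\boldsymbol u$ and $\boldsymbol w_1$. The restriction on $\eta$ loses nothing, since for larger $\eta$ bound (1) exceeds $2T$.

The coefficient of the penalty in (3) cannot be lowered to any $\lambda<1$. Take one expert that always recommends an action of reward one, and give it weight two. The benchmark would then be $(2-\lambda)T$, while no learner earns more than $T$.

To tune the bound, define for $M\in\mathbb N$

$$
H:=\ln\binom{E+M\kappa}{E}.
$$

**Corollary 3.2.** *Given $M$ and $T$, there is a learner with per-trial time $\mathcal O(KE)$ such that, for every adversary and every $\boldsymbol u\in\mathbb R_+^E$ with $\|\boldsymbol u\|_1\le M$,*

$$
\sum_{t\in[T]}\mathbb E[r_{t,a_t}]\ \ge\ \mathbb E[\bar\rho(\boldsymbol u)]-\min\{T,\ 7\sqrt{HT}\}.
$$

*Proof.* If $7\sqrt{HT}\ge T$, always abstain. Otherwise run BBA with $\alpha=\kappa$, $w_{1,i}=M/E$ and $\eta=\kappa^{-1}\sqrt{H/(3T)}\le1/(4\kappa)$. The $i$-th summand of (2) equals

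$$
u_i\ln\frac{\alpha u_i}{1+\alpha u_i}+u_i\ln\Big(1+\frac1{\alpha w_i}\Big)+\frac1\alpha\ln\frac{1+\alpha w_i}{1+\alpha u_i}.
$$

Dropping the nonpositive parts gives

$$
\kappa\,\Delta_\kappa(\boldsymbol u,\boldsymbol w_1)\le M\kappa\ln\Big(1+\frac{E}{M\kappa}\Big)+E\ln\Big(1+\frac{M\kappa}{E}\Big)\le 2H,
$$

where we applied $\binom nk\ge(n/k)^k$ to each term. By Theorem 3.1 the regret is at most $2H/(\kappa\eta)+6\kappa\eta T=4\sqrt{3HT}\le7\sqrt{HT}$. ∎

Section 6 shows that this rate is optimal. No tuning of (1) attains it. For example, let $M=K=E$. Every $\boldsymbol w_1$ satisfies

$$
\Delta(\mathbf 0,\boldsymbol w_1)+\Delta(\mathbf 1,\boldsymbol w_1)=\sum_i(2w_{1,i}-1-\ln w_{1,i})\ge E\ln2 .
$$

So the worst case of (1) is $\Omega(E\sqrt T)$, whereas Corollary 3.2 gives $\mathcal O(\sqrt{TE\ln(eE)})$.

Against an adaptive adversary, both $\mathcal V$ and its best element depend on the learner's actions. The next theorem, proved in Appendix A.1, allows the comparator to be chosen after the game.

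**Theorem 3.3.** *Run BBA as in Theorem 3.1, but with $\gamma=\eta$. Fix any adversary, any $\boldsymbol p\in\mathbb R_+^E$ and any $\delta\in(0,1)$. With probability at least $1-\delta$, simultaneously for all $\boldsymbol u\in\mathcal V$,*

$$
\sum_{t\in[T]}r_{t,a_t}\ \ge\ \rho(\boldsymbol u)-\frac{\Delta_\alpha(\boldsymbol u,\boldsymbol w_1)+\Delta(\boldsymbol u,\boldsymbol p)+4\ln(3/\delta)}{\eta}-\eta(6K+3\alpha+2)T .
$$

The vector $\boldsymbol p$ appears only in the analysis. With $\boldsymbol p=\boldsymbol w_1$ and $\alpha\le K$, we get (1) up to constants, uniformly over $\mathcal V$ and with high probability. The added term $\ln(3/\delta)/\eta$ is not multiplied by $\|\boldsymbol u\|_1$. For a comparator fixed in advance we may take $\boldsymbol p=\boldsymbol u$, which leaves only the smaller divergence $\Delta_\alpha$.

## 4 The BBA algorithm

> **Algorithm 1.** BBA$(\boldsymbol w_1,\alpha,\eta,\gamma)$
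>
> For $t=1,\dots,T$:
>
> 1. Receive $\boldsymbol e^1_t,\dots,\boldsymbol e^E_t$ and set $S_t\leftarrow\boldsymbol w_t\cdot\boldsymbol c_t$.
> 2. Set $\boldsymbol v_t\leftarrow\boldsymbol w_t/\max\{1,S_t\}$ and $\boldsymbol s_t\leftarrow\boldsymbol\pi_t(\boldsymbol v_t)$.
> 3. Draw $a_t$ from $\boldsymbol s_t$ and observe $r_{t,a_t}$.
> 4. For $a\in[K]$, set $\hat\ell_{t,a}\leftarrow\ell_{t,a}/(s_{t,a}+\gamma\ell_{t,a})$ if $a=a_t$, and $\hat\ell_{t,a}\leftarrow0$ otherwise.
> 5. For $i\in[E]$, set $g_{t,i}\leftarrow[\![S_t\le1]\!]\,c_{t,i}-\boldsymbol e^i_t\cdot\hat{\boldsymbol\ell}_t$.
> 6. For $i\in[E]$, set
> $$w_{t+1,i}\leftarrow\frac{w_{t,i}\exp(\eta g_{t,i})}{1+\alpha w_{t,i}\big(1-\exp(\eta g_{t,i})\big)}.$$

Like CBA, the algorithm is a form of mirror descent on unnormalized weights. When $S_t\le1$ and $\gamma=0$, the vector $\boldsymbol g_t$ is exactly the gradient estimate of CBA. There are two changes.

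The first is the regularizer. If its inverse second derivative is $h$, then the cost of importance weighting on a trial is of order

$$
\sum_{a\in[K]}\frac1{s_{t,a}}\sum_{i\in[E]}h(v_{t,i})(e^i_{t,a})^2 .
$$

For the entropy, $h(x)=x$ and this sum is at most $\kappa$. For the log-barrier, $h(x)=x^2$ and the sum is at most one. The choice $h(x)=x+\kappa x^2$ therefore only doubles the entropic bound, while letting weights above $1/\kappa$ move much faster. Step 6 is the mirror descent step for $h(x)=x+\alpha x^2$.

The second change is that the weights are never projected. When $S_t>1$ we rescale them for sampling only, and we drop the positive part of the gradient. This corresponds to a supergradient of the concave summand in (3). On such trials no weight increases, which lets us bound the cost of the update however large $S_t$ is. Every step is in closed form, so the bisection search of CBA is not needed.

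## 5 Adversarial contextual bandits with abstention

Suppose the adversary fixes in advance a sequence of contexts $x_t\in\mathcal X$ and rewards $\boldsymbol r_t$, and the learner sees $x_t$ before acting. The learner is given a *basis* $\mathcal B$, which is a family of $N$ subsets of $\mathcal X$. Following Pasteris et al. (2024), we create one specialist for each pair $(B,b)\in\mathcal B\times[K]$. It is awake when $x_t\in B$, and it then recommends $b$.

**Corollary 5.1.** *Given $\mathcal B$, $M$ and $T$, there is a learner with per-trial time $\mathcal O(KN)$ such that, for all $B_1,\dots,B_M\in\mathcal B$, not necessarily disjoint, and all $b_1,\dots,b_M\in[K]$,*

$$
\begin{aligned}
\sum_{t\in[T]}\mathbb E[r_{t,a_t}]\ \ge\ &\sum_{t\in[T]}\Big([\![x_t\in B_1\cup\dots\cup B_M]\!]-\sum_{j\in[M]}[\![x_t\in B_j]\!](1-r_{t,b_j})\Big)\\
&-7\sqrt{KMT\ln(e+eN/M)} .
\end{aligned}
$$

*Proof.* Here $E=NK$ and $\kappa=K$. Apply Corollary 3.2 to the sum of the unit vectors of the pairs $(B_j,b_j)$. The first sum on the right is (3), and $\binom nk\le(en/k)^k$ gives $H\le KM\ln(e+eN/M)$. Each advice vector has at most one nonzero entry, so a trial takes time $\mathcal O(E)$. ∎

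For disjoint sets the benchmark is $\sum_{t,j}[\![x_t\in B_j]\!]r_{t,b_j}$. This is the benchmark of Pasteris et al. (2024, Corollary 5.1), whose stated regret has order $\sqrt{KMT\ln N}$. For overlapping sets, each set pays for its own shortfall from reward one. Overlap is thus free wherever the recommended actions earn reward one.

This can change the guarantee by a term linear in $T$. Let $K=1$ and $\mathcal B=\{B_1,B_2\}$, and let every reward be one. Put one context in $B_1\cap B_2$ and split the others evenly between $B_1\setminus B_2$ and $B_2\setminus B_1$. Validity forces $u_1+u_2\le1$, so every valid comparator, fractional or not, earns at most $(T+1)/2$. Corollary 5.1 guarantees $T-\mathcal O(\sqrt T)$.

## 6 A lower bound

Corollary 3.2 is tight for all $E$, $K$ and $T$ and for all $M\le2^\kappa E$, even if only valid comparators are allowed. The proof is in Appendix B.

**Theorem 6.1.** *There is a universal constant $c>0$ with the following property. Let $E,K,M,T$ be positive integers with $M\le2^\kappa E$. For every learner there are an adversary and a fixed $\boldsymbol u\in\mathbb R_+^E$ with $\|\boldsymbol u\|_1\le M$ such that $\boldsymbol u\in\mathcal V$ with probability one and*

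$$
\mathbb E\Big[\rho(\boldsymbol u)-\sum_{t\in[T]}r_{t,a_t}\Big]\ \ge\ c\min\{T,\sqrt{HT}\}.
$$

*If $E\le M\kappa$, the adversary can be taken to be oblivious. If $M\le E$, the experts can also be taken to be specialists, with $\boldsymbol u\in\{0,1\}^E$.*

The range $M\le E$ already covers all of $\mathcal V$ whenever each expert is fully confident on some trial. We do not claim tightness for $M>2^\kappa E$, nor against oblivious adversaries when $E$ is much larger than $M\kappa$.

## References

- P. Auer, N. Cesa-Bianchi, Y. Freund and R. Schapire. The nonstochastic multiarmed bandit problem. *SIAM Journal on Computing*, 2002.
- A. Blum and Y. Mansour. From external to internal regret. *JMLR*, 2007.
- S. Bubeck, M. Cohen and Y. Li. Sparsity, variance and curvature in multi-armed bandits. *ALT*, 2018.
- N. Cesa-Bianchi, K. Eldowa, E. Esposito and J. Olkhovskaya. Improved regret bounds for bandits with expert advice. arXiv:2406.16802, 2024.
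- Z. Chase, S. Ito and I. Mehalel. A tight lower bound for non-stochastic multi-armed bandits with expert advice. arXiv:2511.00257, 2025.
- A. Cutkosky and F. Orabona. Black-box reductions for parameter-free online learning in Banach spaces. *COLT*, 2018.
- D. Foster, Z. Li, T. Lykouris, K. Sridharan and É. Tardos. Learning in games: robustness of fast convergence. *NeurIPS*, 2016.
- Y. Freund, R. Schapire, Y. Singer and M. Warmuth. Using and combining predictors that specialize. *STOC*, 1997.
- S. Ito. On the minimax regret for contextual linear bandits and multi-armed bandits with expert advice. *NeurIPS*, 2024.
- S. Kale. Multiarmed bandits with limited expert advice. *COLT*, 2014.
- T. Kocák, G. Neu, M. Valko and R. Munos. Efficient learning by implicit exploration in bandit problems with side observations. *NeurIPS*, 2014.
- G. Neu. Explore no more: improved high-probability regret bounds for non-stochastic bandits. *NeurIPS*, 2015.
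- Q. Nguyen and N. Mehta. Near-optimal per-action regret bounds for sleeping bandits. arXiv:2403.01315, 2024.
- S. Pasteris, A. Rumi, M. Thiessen, S. Saito, A. Miyauchi, F. Vitale and M. Herbster. Bandits with abstention under expert advice. *NeurIPS*, 2024. arXiv:2402.14585.
- Y. Seldin, F. Laviolette, N. Cesa-Bianchi, J. Shawe-Taylor and P. Auer. PAC-Bayesian inequalities for martingales. *IEEE Transactions on Information Theory*, 2012.

## Appendix A: BBA analysis

We first analyze the update of a single weight. For $w>0$ put $b:=1+\alpha w$ and

$$
q(z):=1+\alpha w(1-e^z),\qquad y(z):=\frac{we^z}{q(z)},\qquad \Psi_w(z):=\int_0^z y(x)\,dx .
$$

Thus $\Psi_w(z)=-\alpha^{-1}\ln q(z)$ if $\alpha>0$, and $\Psi_w(z)=w(e^z-1)$ if $\alpha=0$.

**Lemma A.1.** *On the range $bz<1$ we have $q(z)>0$, and $\Psi_w$ is increasing. Moreover:*

1. *$\Delta_\alpha(u,y(z))-\Delta_\alpha(u,w)=\Psi_w(z)-uz$ for every scalar $u\ge0$.*
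2. *If $z\le0$, then $\Psi_w(z)\le wz+wbz^2/2$.*
3. *If $0\le bz\le1/2$, then $\Psi_w(z)\le wz+wbz^2$.*

*Proof.* We have $e^{-z}q(z)=be^{-z}-\alpha w\ge1-bz>0$. Hence $0<y(z)\le w/(1-bz)$, and $\Psi_w$ is increasing.

For part 1 with $\alpha>0$, note that $1+\alpha y(z)=b/q(z)$. By (2), the difference equals

$$
u\big(\ln q(z)-z\big)-(u+1/\alpha)\ln q(z)=\Psi_w(z)-uz .
$$

For $\alpha=0$ it follows directly from the definition of $\Delta$.

For part 2, differentiation gives $y'=y+\alpha y^2>0$. So on $[z,0]$ we have $y\le w$ and $\Psi_w''\le wb$. Taylor's theorem gives the claim.

For part 3, on $[0,z]$ we have $y(x)\le w/(1-bx)\le w+2wbx$. Integrating gives the claim. ∎

Now define

$$
X_{t,i}:=\boldsymbol e^i_t\cdot\hat{\boldsymbol\ell}_t\ge0,\qquad Q_t:=\sum_{i\in[E]}(v_{t,i}+\alpha v_{t,i}^2)X_{t,i}^2 .
$$

**Lemma A.2.** *Let $\gamma\ge0$ and $0<\eta\le1/(2+2\alpha)$. All weights of BBA are positive and finite. On every run, for all $\boldsymbol u\in\mathbb R_+^E$,*

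$$
\begin{aligned}
\sum_t\big(\min\{1,\boldsymbol u\cdot\boldsymbol c_t\}-\boldsymbol\pi_t(\boldsymbol u)\cdot\hat{\boldsymbol\ell}_t\big)
\le\ &\sum_t\big(\|\boldsymbol s_t\|_1-\boldsymbol s_t\cdot\hat{\boldsymbol\ell}_t\big)+\frac{\Delta_\alpha(\boldsymbol u,\boldsymbol w_1)}\eta\\
&+\eta(1+\alpha)T+\frac\eta2\sum_tQ_t .
\end{aligned}
$$

*Proof.* Fix $t$, assume inductively that $\boldsymbol w_t$ is positive and finite, and drop the index $t$. Let $b_i:=1+\alpha w_i$. Note that $\sum_iv_iX_i=\boldsymbol s\cdot\hat{\boldsymbol\ell}$.

*Suppose $S\le1$.* Then $\boldsymbol v=\boldsymbol w$, $\|\boldsymbol s\|_1=S$ and $g_i=c_i-X_i$. Since $c_i\le1$ and $w_ic_i\le1$, we have $b_ic_i\le1+\alpha$. Thus $b_i\eta g_i\le1/2$, and the update is well defined.

If $g_i>0$, then $g_i\le c_i$, and Lemma A.1(3) gives

$$
\Psi_{w_i}(\eta g_i)\le\eta w_ig_i+\eta^2(1+\alpha)w_ic_i .
$$

If $g_i\le0$, then $|g_i|\le X_i$, and Lemma A.1(2) gives

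$$
\Psi_{w_i}(\eta g_i)\le\eta w_ig_i+\eta^2w_ib_iX_i^2/2 .
$$

Summing over $i$,

$$
\sum_i\Psi_{w_i}(\eta g_i)\le\eta\big(\|\boldsymbol s\|_1-\boldsymbol s\cdot\hat{\boldsymbol\ell}\big)+\eta^2(1+\alpha+Q/2).
$$

Also, $\boldsymbol u\cdot\boldsymbol g\ge\min\{1,\boldsymbol u\cdot\boldsymbol c\}-\boldsymbol\pi(\boldsymbol u)\cdot\hat{\boldsymbol\ell}$.

*Suppose $S>1$.* Then $\|\boldsymbol s\|_1=1$ and $g_i=-X_i\le0$, so the update is again well defined. By monotonicity and Lemma A.1(2),

$$
\Psi_{w_i}(-\eta X_i)\le\Psi_{w_i}(-\eta X_i/S)\le-\eta v_iX_i+\frac{\eta^2}2\Big(\frac{v_i}S+\alpha v_i^2\Big)X_i^2 .
$$

Hence $\sum_i\Psi_{w_i}(\eta g_i)\le-\eta\,\boldsymbol s\cdot\hat{\boldsymbol\ell}+\eta^2Q/2$. Also,

$$
\boldsymbol u\cdot\boldsymbol g=-\boldsymbol\pi(\boldsymbol u)\cdot\hat{\boldsymbol\ell}\ \ge\ \min\{1,\boldsymbol u\cdot\boldsymbol c\}-\boldsymbol\pi(\boldsymbol u)\cdot\hat{\boldsymbol\ell}-\|\boldsymbol s\|_1 .
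$$

In both cases Lemma A.1(1) yields

$$
\begin{aligned}
\frac{\Delta_\alpha(\boldsymbol u,\boldsymbol w_{t+1})-\Delta_\alpha(\boldsymbol u,\boldsymbol w_t)}\eta\le\ &\big(\|\boldsymbol s\|_1-\boldsymbol s\cdot\hat{\boldsymbol\ell}\big)-\big(\min\{1,\boldsymbol u\cdot\boldsymbol c\}-\boldsymbol\pi(\boldsymbol u)\cdot\hat{\boldsymbol\ell}\big)\\
&+\eta(1+\alpha+Q/2).
\end{aligned}
$$

Sum over $t$ and use $\Delta_\alpha(\boldsymbol u,\boldsymbol w_{T+1})\ge0$. ∎

In the rest of Appendix A, sums over $a$ range over the actions in $[K]$ with $s_{t,a}>0$. If $a_t=\square$, then $Q_t=0$. If $a_t=a\in[K]$, then $\sum_i(v_{t,i}e^i_{t,a})^2\le s_{t,a}^2$ gives

$$
Q_t\le\hat\ell_{t,a}^2\Big(\sum_iv_{t,i}(e^i_{t,a})^2+\alpha s_{t,a}^2\Big). \tag{4}
$$

**Proof of Theorem 3.1.** With $\gamma=0$ we have $\mathbb E_t[\hat\ell_{t,a}]=[\![s_{t,a}>0]\!]\ell_{t,a}\le\ell_{t,a}$. By (3), the left side of Lemma A.2 therefore has expectation at least $\mathbb E[\bar\rho(\boldsymbol u)]$. On the right side,

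$$
\mathbb E_t\big[\|\boldsymbol s_t\|_1-\boldsymbol s_t\cdot\hat{\boldsymbol\ell}_t\big]=\boldsymbol s_t\cdot\boldsymbol r_t=\mathbb E_t[r_{t,a_t}].
$$

By (4) and $\ell_{t,a}\le2$,

$$
\mathbb E_t[Q_t]\le4\sum_a\sum_i\frac{v_{t,i}(e^i_{t,a})^2}{s_{t,a}}+4\alpha .
$$

The double sum is at most $K$ because $e^i_{t,a}\le1$. It is also at most $\sum_ic_{t,i}\le E$ because $v_{t,i}e^i_{t,a}\le s_{t,a}$. So $\mathbb E_t[Q_t]\le4\kappa+4\alpha$, and taking expectations in Lemma A.2 proves the bound. The running time is immediate from Algorithm 1. ∎

### A.1 High-probability case

**Proof of Theorem 3.3.** Put $I_t:=[\![a_t\ne\square]\!]$, $Z_t:=\|\hat{\boldsymbol\ell}_t\|_1$ and $\Lambda:=\ln(3/\delta)$. If $a_t=a\in[K]$, then $\gamma=\eta$ gives

$$
s_{t,a}\hat\ell_{t,a}=\ell_{t,a}-\eta\ell_{t,a}\hat\ell_{t,a}\in[\ell_{t,a}-2\eta Z_t,\ 2].
$$

Together with (4), this shows that on every trial

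$$
\|\boldsymbol s_t\|_1-\boldsymbol s_t\cdot\hat{\boldsymbol\ell}_t\le r_{t,a_t}+(\|\boldsymbol s_t\|_1-I_t)+2\eta Z_t,\qquad Q_t\le2Z_t+4\alpha .
$$

By Lemma A.2, every $\boldsymbol u\in\mathcal V$ satisfies

$$
\begin{aligned}
\rho(\boldsymbol u)-\sum_tr_{t,a_t}\le\ &\frac{\Delta_\alpha(\boldsymbol u,\boldsymbol w_1)}\eta+\eta(1+3\alpha)T+\sum_t(\|\boldsymbol s_t\|_1-I_t)\\
&+3\eta\sum_tZ_t+\sum_t\boldsymbol\pi_t(\boldsymbol u)\cdot(\hat{\boldsymbol\ell}_t-\boldsymbol\ell_t).
\end{aligned}\tag{5}
$$

We bound each of the three sums on the right with failure probability at most $\delta/3$.

*First sum.* Since $\mathbb E_t[I_t]=\|\boldsymbol s_t\|_1$, Hoeffding's lemma and Markov's inequality give

$$
\sum_t(\|\boldsymbol s_t\|_1-I_t)\le\eta T/8+\Lambda/\eta . \tag{6}
$$

*Second sum.* For $s_{t,a}>0$ let $z_{t,a}:=\eta\ell_{t,a}/(s_{t,a}+\eta\ell_{t,a})\in[0,1)$. Comparing power series shows that $e^z-1\le-\ln(1-z)$ on $[0,1)$. Therefore

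$$
e^{z_{t,a}}-1\le\exp(e^{z_{t,a}}-1)-1\le\frac{z_{t,a}}{1-z_{t,a}}=\frac{\eta\ell_{t,a}}{s_{t,a}} . \tag{7}
$$

It follows that $\mathbb E_t[e^{\eta Z_t}]=1+\sum_as_{t,a}(e^{z_{t,a}}-1)\le e^{2\eta K}$. Markov's inequality gives

$$
\eta\sum_tZ_t\le2\eta KT+\Lambda . \tag{8}
$$

*Third sum.* For a vector $\boldsymbol n$ of $E$ nonnegative integers define

$$
\psi_t(\boldsymbol n):=\sum_as_{t,a}\big(e^{z_{t,a}\pi_{t,a}(\boldsymbol n)}-1\big),\qquad
F(\boldsymbol n):=\sum_t\big(\eta\,\boldsymbol\pi_t(\boldsymbol n)\cdot\hat{\boldsymbol\ell}_t-\psi_t(\boldsymbol n)\big).
$$

We have $\mathbb E_t[\exp(\eta\,\boldsymbol\pi_t(\boldsymbol n)\cdot\hat{\boldsymbol\ell}_t)]=1+\psi_t(\boldsymbol n)\le e^{\psi_t(\boldsymbol n)}$. Hence $\mathbb E[e^{F(\boldsymbol n)}]\le1$ for each $\boldsymbol n$.

Let $P_{\boldsymbol u}$ be the law of independent Poisson variables with means $u_1,\dots,u_E$. Then $\mathrm{KL}(P_{\boldsymbol u}\|P_{\boldsymbol p})=\Delta(\boldsymbol u,\boldsymbol p)$. By Tonelli's theorem and Markov's inequality, $\mathbb E_{\boldsymbol n\sim P_{\boldsymbol p}}[e^{F(\boldsymbol n)}]\le3/\delta$ with probability at least $1-\delta/3$. On this event the Donsker–Varadhan inequality gives, for all $\boldsymbol u$ at once,

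$$
\mathbb E_{\boldsymbol n\sim P_{\boldsymbol u}}[F(\boldsymbol n)]\le\mathrm{KL}(P_{\boldsymbol u}\|P_{\boldsymbol p})+\ln\mathbb E_{\boldsymbol n\sim P_{\boldsymbol p}}[e^{F(\boldsymbol n)}]\le\Delta(\boldsymbol u,\boldsymbol p)+\Lambda .
$$

Now let $\boldsymbol u\in\mathcal V$, so that $\pi_{t,a}(\boldsymbol u)\le1$. We use the inequality $e^{\lambda x}-1\le\lambda(e^x-1)$ for $\lambda\in[0,1]$ twice, and then (7):

$$
\begin{aligned}
\mathbb E_{\boldsymbol n\sim P_{\boldsymbol u}}\big[e^{z_{t,a}\pi_{t,a}(\boldsymbol n)}\big]-1
&=\exp\Big(\sum_iu_i\big(\exp(z_{t,a}e^i_{t,a})-1\big)\Big)-1\\
&\le\exp\big(\pi_{t,a}(\boldsymbol u)(e^{z_{t,a}}-1)\big)-1\\
&\le\pi_{t,a}(\boldsymbol u)\,\eta\ell_{t,a}/s_{t,a}.
\end{aligned}
$$

So $\mathbb E_{\boldsymbol n\sim P_{\boldsymbol u}}[\psi_t(\boldsymbol n)]\le\eta\,\boldsymbol\pi_t(\boldsymbol u)\cdot\boldsymbol\ell_t$. Since $\boldsymbol\pi_t$ is linear, we conclude that

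$$
\eta\sum_t\boldsymbol\pi_t(\boldsymbol u)\cdot(\hat{\boldsymbol\ell}_t-\boldsymbol\ell_t)\le\Delta(\boldsymbol u,\boldsymbol p)+\Lambda\qquad\text{for all }\boldsymbol u\in\mathcal V . \tag{9}
$$

Substitute (6), (8) and (9) into (5), and use $3\Lambda\le2\Lambda/\eta$. ∎

## Appendix B: Lower bound proof

Experts that a construction does not use always have confidence zero. All constants hidden by $\mathcal O$ and $\Omega$ are universal.

### B.1 Disjoint copies of a hidden expert

The next lemma adapts the argument of Chase, Ito and Mehalel (2025), which builds on Ito (2024). The idea of refreshing an action's advice only when that action is played is due to Chase, Ito and Mehalel. We give a full proof because we need every $k,m,n\ge1$.

**Lemma B.1.** *Let $k\le K$, $m$ and $n$ be positive integers, and put*

$$
\varepsilon:=\min\Big\{1,\sqrt{8k\ln(1+m/16)/n}\Big\}.
$$

*For every learner there are an adversary using $km$ specialists and a vector $\boldsymbol u$, equal to zero or to a unit vector, such that the expected regret over $n$ trials is at least $\varepsilon n/256$. If $m=1$, the adversary can be taken to be oblivious.*

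*Proof.* Index the specialists by $(a,j)\in[k]\times[m]$. Draw independent uniform signs $A_{a,l,j}$ for $l\ge1$, and $\xi_{t,a}$ for $t\in[n]$. On trial $t$ put

$$
\sigma_{t,a,j}:=\xi_{t,a}A_{a,l,j},
$$

where $l-1$ is the number of earlier plays of $a$. Specialist $(a,j)$ is awake, recommending $a$, exactly when $\sigma_{t,a,j}=1$. For $a\in[k]$ the reward is $r_{t,a}:=Y_{t,a}/2-\varepsilon/4$, where $Y_{t,a}$ is a freshly drawn sign. Other actions have reward zero.

Under the adversary $P_0$, every $Y_{t,a}$ is uniform. The adversary $P_{a,j}$ differs only in that $Y_{t,a}$ has conditional mean $\varepsilon\sigma_{t,a,j}$. If $m=1$, the signs $\sigma_{t,a,1}$ are uniform and independent of the past. The advice and rewards can then be drawn in advance, so these adversaries are oblivious.

Let $N_a$ be the number of plays of $a$. Under $P_0$, each play of an action in $[k]$ has mean reward $-\varepsilon/4$. If $\sum_{a\in[k]}\mathbb E_0[N_a]\ge n/64$, we are done with $\boldsymbol u=\mathbf 0$. Otherwise fix $a$ with $\mathbb E_0[N_a]<n/(64k)$ and put $h:=\lfloor n/(8k)\rfloor$. Markov's inequality gives $P_0(N_a>h)\le1/8$.

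Let $W_l:=\xi_{t,a}Y_{t,a}$, where $t$ is the trial of the $l$-th play of $a$. We can generate the learner's observations by drawing the pairs $\big((A_{a,l,j})_{j\in[m]},W_l\big)$, $l\ge1$, independently in advance. The event $\{N_a>h\}$ is determined by the first $h$ pairs together with independent randomness whose law is the same under $P_0$ and every $P_{a,j}$. This further randomness includes $(A_{a,h+1,j})_{j\in[m]}$ but not $W_{h+1}$.

On the first $h$ pairs, the likelihood ratio of $P_{a,j}$ to $P_0$ is

$$
R_j=\prod_{l\le h}(1+\varepsilon A_{a,l,j}W_l).
$$

Under $P_0$ the signs $A_{a,l,j}W_l$ are independent and uniform. So the $R_j$ are independent with mean one, and

$$
\mathbb E_0\Big[\Big(\frac1m\sum_jR_j-1\Big)^2\Big]=\frac{(1+\varepsilon^2)^h-1}m\le\frac1{16}.
$$

By Cauchy–Schwarz, the laws of these pairs under $P_0$ and under $\frac1m\sum_jP_{a,j}$ are within total variation distance $1/8$. Hence some $j$ has $P_{a,j}(N_a>h)\le1/4$, and so $\mathbb E_{a,j}[N_a]\le h+n/4\le3n/8$.

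Under $P_{a,j}$, a play of $a$ has conditional mean reward at most $\varepsilon/4$, and every other choice has mean at most zero. The learner therefore earns at most $3\varepsilon n/32$ in expectation. Because $\xi_{t,a}$ is fresh, specialist $(a,j)$ is awake with probability $1/2$ on each trial, and it earns $\varepsilon n/8$. The regret is at least $\varepsilon n/32$. ∎

**Lemma B.2.** *Let $k\le K$ and $Jkm\le E$. For every learner there are an adversary using specialists and a fixed, always valid $\boldsymbol u\in\{0,1\}^E$ with $\|\boldsymbol u\|_1\le J$ such that the expected regret is*

$$
\Omega\Big(\min\big\{T,\sqrt{TJk\ln(1+m)}\big\}\Big).
$$

*If $m=1$, the adversary can be taken to be oblivious.*

*Proof.* Split the trials into at most $J$ consecutive nonempty blocks, each of length at most $\lceil T/J\rceil\le\max\{1,2T/J\}$. Give each block its own $km$ specialists, which sleep outside it.

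Choose the adversaries for the blocks in order. Once the earlier ones are fixed, the earlier interaction acts as internal randomness of the learner, so Lemma B.1 applies to the next block. Let $\boldsymbol u$ be the sum of the resulting comparators. At most one of its specialists is awake on any trial, so it is valid. Add the regrets of the blocks and use $\ln(1+m/16)\ge\ln(1+m)/16$. ∎

### B.2 Nested groups

When $E<M\kappa$, disjoint copies are not enough. The following construction reuses the same experts at many levels.

Let $16\le k_1\le\dots\le k_L\le\kappa$ be integers, each dividing the next, with $\sum_j1/k_j\le1/2$. Fix confidences $\theta_1,\dots,\theta_L\in(0,1]$, and put

$$
E':=k_L\lfloor E/k_L\rfloor\ge E/2,\qquad \tau:=\lceil T/(LE')\rceil,\qquad \varepsilon:=1/(8\sqrt\tau).
$$

Since $\tau\le\max\{1,2T/(LE')\}$,

$$
\varepsilon T\ge\tfrac1{16}\min\{T,\sqrt{TLE}\}. \tag{10}
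$$

*Groups and winners.* For each level $j\in[L]$, split $[E']$ into consecutive *groups* of size $k_j$. These partitions are nested. Process the levels in increasing order. A member of a level-$j$ group is *eligible* if it has not won at a lower level. Each level-$j$ group independently picks a *winner* uniformly among its eligible members. The number of these members is

$$
k_j-\sum_{j'<j}k_j/k_{j'}\ \ge\ k_j/2 .
$$

*Trials.* Each level-$j$ group receives a *phase* of $k_j\tau$ consecutive trials. The phases are played in order of increasing level. Their total length is $LE'\tau\ge T$, and play stops after $T$ trials.

During a group's phase, its $l$-th eligible member recommends action $l$ with confidence $\theta_j$. All other experts have confidence zero. The rewards are independent signs, with mean $\varepsilon$ for the winner's action and mean zero for all other actions. This adversary is oblivious.

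**Lemma B.3.** *Against this adversary, every learner has expected cumulative reward at most $\varepsilon T/4$.*

*Proof.* We apply the argument of Auer et al. (2002) to each phase. Consider a level-$j$ phase of which $n\le k_j\tau$ trials are played. Condition on the earlier trials and on all winners of lower levels. The winner's action is then uniform on $[k]$ for some $k\ge k_j/2\ge8$, and the advice during the phase does not depend on it.

Let $N_a$ count the plays of $a$ in the phase. Let $\mathbb E_a$ denote expectation when $a$ is the winner's action, and $\mathbb E_0$ expectation when all means are zero. The relative entropy of a uniform sign with respect to a sign of mean $\varepsilon$ is $-\frac12\ln(1-\varepsilon^2)\le\varepsilon^2$. The chain rule and Pinsker's inequality give

$$
\mathbb E_a[N_a]\le\mathbb E_0[N_a]+n\varepsilon\sqrt{\mathbb E_0[N_a]/2}.
$$

Average over $a\in[k]$, using Jensen's inequality, $\sum_aN_a\le n$ and $n\le2k\tau$:

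$$
\frac1k\sum_{a\in[k]}\mathbb E_a[N_a]\le\frac nk+n\varepsilon\sqrt{\frac n{2k}}\le\frac n8+n\varepsilon\sqrt\tau=\frac n4 .
$$

So the expected reward in the phase is at most $\varepsilon n/4$. Sum over the phases. ∎

### B.3 Proof of Theorem 6.1

From $\binom nk\le(en/k)^k$ we have

$$
H\le\min\Big\{M\kappa\ln\Big(e+\frac{eE}{M\kappa}\Big),\ E\ln\Big(e+\frac{eM\kappa}E\Big)\Big\}. \tag{11}
$$

When we use nested groups, the comparator will depend on the winners. These are drawn in advance, independently of the learner. By averaging, we can fix the winners, and hence $\boldsymbol u$, without decreasing the expected regret.

**Case 1: $E\ge M\kappa$.** Apply Lemma B.2 with $J=M$, $k=\kappa$ and $m=\lfloor E/(M\kappa)\rfloor$. By (11),

$$
H\le M\kappa\ln\big(e(m+2)\big)\le4M\kappa\ln(1+m),
$$

which gives the bound. If $E=M\kappa$, then $m=1$ and the adversary is oblivious.

**Case 2: $M\le E<M\kappa$ and $\kappa<16E/M$.** By (11), $H\le4E$. Apply Lemma B.2 with $J=M$, $k=\lfloor E/M\rfloor\le\kappa$ and $m=1$. Since $Jk\ge E/2$, the bound follows.

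**Case 3: $M\le E$ and $\kappa\ge16E/M$.** Use nested groups with

$$
k_1:=\lceil16E/M\rceil,\qquad k_j:=8^{j-1}k_1,\qquad \theta_j:=1,
$$

and let $L\ge1$ be the largest integer with $k_L\le\kappa$. Then $\sum_j1/k_j\le8/(7k_1)\le1/2$. Also $\kappa<8^Lk_1\le17\cdot8^LE/M$, so (11) gives $H\le E\ln(18e\cdot8^L)\le6LE$.

Call the winner of a group *kept* if that group contains no winner of a higher level. Let $\boldsymbol u\in\{0,1\}^E$ be the indicator vector of the kept winners. Then

$$
\|\boldsymbol u\|_1\le\sum_jE/k_j\le8E/(7k_1)\le M .
$$

To check validity, suppose two distinct kept winners $i$ and $i'$ are awake in the phase of a level-$j$ group $G$. Both are eligible members of $G$, so both win at levels at least $j$, in groups that contain $G$. Each group has only one winner, so these levels differ. Say $i$ wins at the lower level. Its group contains $i'$, so $i$ is not kept, a contradiction. Hence $\boldsymbol u\in\mathcal V$.

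For $j'>j$, the level-$j'$ group containing $G$ picks its winner inside $G$ with probability at most $k_j/(k_{j'}/2)$. The winner of $G$ is therefore kept with probability at least

$$
1-2\sum_{d\ge1}8^{-d}=5/7 .
$$

Given all the winners, $\boldsymbol u$ has mean reward $\varepsilon$ per trial in the phase of $G$ if the winner of $G$ is kept, and zero otherwise. So $\mathbb E[\rho(\boldsymbol u)]\ge5\varepsilon T/7$. By Lemma B.3 the expected regret is at least $\varepsilon T/4$, and (10) gives the bound.

**Case 4: $E<M\le2^\kappa E$.** If $\kappa<16$, then (11) gives $H=\mathcal O(E)$, and Lemma B.2 with $J=E$ and $k=m=1$ suffices. Otherwise use nested groups with

$$
L:=\big\lfloor\min\{\kappa/2,\ \log_2(M\kappa/E)\}\big\rfloor\ge4,\qquad k_j:=\kappa,\qquad \theta_j:=2^{j-L}.
$$

Then $\sum_j1/k_j\le1/2$. Since $\log_2(M\kappa/E)\le2\kappa$, we have $\log_2(M\kappa/E)\le4(L+1)$, and (11) gives $H=\mathcal O(LE)$.

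Give every level-$j$ winner the weight $2^{L-j-1}$, and give all other experts weight zero. Then $\|\boldsymbol u\|_1\le(E/\kappa)2^{L-1}\le M$. In a level-$j$ phase, exactly one winner of each level $j'\ge j$ has positive confidence, and no other winner does. Hence

$$
\boldsymbol u\cdot\boldsymbol c_t=\sum_{j'=j}^L2^{j-j'-1}\le1,
$$

so $\boldsymbol u\in\mathcal V$. The comparator plays the current winner's action with probability $1/2$, so $\mathbb E[\rho(\boldsymbol u)]=\varepsilon T/2$. By Lemma B.3 the expected regret is at least $\varepsilon T/4$, and (10) gives the bound.

The four cases are exhaustive. Cases 1–3 use specialists and a comparator in $\{0,1\}^E$, and Cases 2–4 use oblivious adversaries. ∎
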